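# Tight Guarantees for Learning Menus of Two-Part Tariffs with Many Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers up to $K$ units of a good through a menu of $\ell$ two-part tariffs. The seller faces $T$ adversarially chosen buyers and sees each valuation after the sale. Balcan and Beyhaghi gave an algorithm with regret $\tilde O(\ell K\sqrt T)$. Since $K$ grows whenever the same good is metered more finely, we ask whether it must appear in the regret at all. The answer depends on the length of the menu. With one tariff, the minimax regret is $\Theta(\sqrt T)$ for every $K$. For $T\ge\log K$, it is $\Theta(\sqrt{T\log\log K})$ with any fixed number $\ell\ge2$ of tariffs, and $\Theta(\sqrt T\,\log\log K)$ with no limit on the length. These bounds hide no logarithmic factors. For intermediate lengths, we determine the regret within a factor $O(\sqrt{\log\log\log K})$. The same method gives $\Theta(\sqrt T\log K)$ for arbitrary nondecreasing price schedules when $T\ge K$.

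## 1 Introduction

**Overview.** Balcan and Beyhaghi (2024) gave the first online learning algorithms for menus of two-part tariffs. They showed that a data-independent grid of menus nearly preserves revenue. Running weighted majority on this grid gives full-information regret $\tilde O(\ell K\sqrt T)$. They noted that the dependence on $T$ is tight, and left lower bounds in the other parameters open.

The parameter $K$ has an unusual status. A car-sharing service that bills by the second has 3600 times as many units as one that bills by the hour, yet a tariff still consists of two numbers. *Does finer metering make tariffs harder to learn?* We show that it does so exactly when the menu has more than one tariff, and we determine by how much.

**Problem Setup.** A tariff $(a,\beta)$ charges $a+\beta k$ for $k\ge1$ units. In each round the seller posts at most $\ell$ tariffs, a buyer picks her favorite tariff and quantity, and her valuation is revealed. We write $R_T(K,\ell)$ for the minimax regret against the best fixed menu of at most $\ell$ tariffs, and we allow $\ell=\infty$. Values lie in $[0,1]$; for values in $[0,H]$, multiply every bound by $H$.

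### 1.1 Our Contributions

Logarithms are in base 2.

**Theorem 1.** *Let $K\ge4$ and $L=\log\log K$.*

*(a) $R_T(K,1)=\Theta(\sqrt T)$.*

*(b) For each fixed finite $\ell\ge2$, $R_T(K,\ell)=\Theta(\min\{T,\sqrt{TL}\})$.*

*(c) If $\ell\ge\log K$ and $T\ge\log K$, then $R_T(K,\ell)=\Theta(L\sqrt T)$.*

*(d) If $\ell\ge2$, $T\ge\log K$ and $\Lambda=\min\{\log\ell,L\}$, then*
$$\Omega\left(\sqrt{\frac{TL\Lambda}{\log(2L/\Lambda)}}\right)\le R_T(K,\ell)\le O\left(\sqrt{TL\Lambda}\right).$$

*All constants are absolute, except that the upper bound in (b) depends on $\ell$.*

**Technical Challenges and Upper Bounds.** Menus with nearly equal prices can earn very different revenue from the same buyer. We show that near a good menu, large upward jumps in revenue are rare, since otherwise a small discount would beat the optimum. A version of this fact that sums over all scales lets us apply chaining without losing a logarithm.

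**A Single Tariff.** The per-unit fee can have about $\log K$ relevant orders of magnitude, and any data-independent discretization must cover them all. On any one sequence of buyers, however, few of them raise much money. We index them by the order in which they start to matter.

**Lower Bounds.** With two tariffs, the adversary can hide the quantity at which the tariffs cross and reveal it by binary search. With long menus, we nest many such searches and design buyers who take part in all of them at once.

### 1.2 Summary of Contributions

| Mechanisms | Balcan and Beyhaghi (2024) | Minimax regret |
|---|---|---|
| One tariff | $\tilde O(K\sqrt T)$ | $\Theta(\sqrt T)$ |
| Fixed $\ell\ge2$, $T\ge\log\log K$ | $\tilde O(\ell K\sqrt T)$ | $\Theta(\sqrt{T\log\log K})$ |
| Any length, $T\ge\log K$ | $\tilde O(K^2\sqrt T)$, taking $\ell=K$ | $\Theta(\sqrt T\,\log\log K)$ |
| Nondecreasing schedules, $T\ge K$ | not considered | $\Theta(\sqrt T\,\log K)$ |

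Retuning the grid width and learning rate of Balcan and Beyhaghi gives $O(\sqrt{\ell T\log(K\ell T)})$. Theorem 1 improves on this bound exponentially in its dependence on both $\ell$ and $K$, and removes the $\log T$.

### 1.3 Related Work

**Two-Part Tariffs and Nonlinear Pricing.** Balcan, Sandholm and Vitercik (2018) and Balcan, Prasad and Sandholm (2020) study tariffs in the distributional setting. General schedules correspond to the ordered items of Chawla et al. (2022). Their discretization has size $K^{O(\varepsilon^{-2}\log(1/\varepsilon))}$, so weighted majority on it has regret $\tilde O(T^{3/4})$. Chen, Huh and Kandasamy (2024) obtain $\sqrt T$-type bounds for finitely many known buyer types, under weaker feedback. With diminishing returns, their discretization is polylogarithmic in $K$. We place no limit on the number of types.

**Chaining in Online Learning.** The closest techniques are those of Cesa-Bianchi et al. (2017) and Han et al. (2020), who chain over one-sided Lipschitz auction payoffs. Han et al. obtain $O(\sqrt T\log T)$ regret against Lipschitz bidding policies and show that monotone policies cannot be learned. In those problems, a round's payoff depends on the policy at one point. Here it depends on the whole schedule, because the buyer chooses the point.

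**Borrowed Tools.** Discounting all prices to absorb rounding errors is an idea usually credited to Nisan; see Balcan et al. (2008). We use minimax duality as in Abernethy et al. (2009). Our chaining combines upper envelopes (Ossiander, 1987), nonuniform weights (Talagrand, 2005), an offset term (Rakhlin and Sridharan, 2014) and adaptive dyadic partitions (Birman and Solomjak, 1967). The two-tariff lower bound adapts the block argument of Ben-David, Pál and Shalev-Shwartz (2009).

## 2 Model and Preliminaries

A *valuation* is a nondecreasing function $v:\{0,\dots,K\}\to[0,1]$ with $v(0)=0$. A *schedule* is a function $p:\{0,\dots,K\}\to[0,\infty)$ with $p(0)=0$. The buyer takes the largest $k$ maximizing $v(k)-p(k)$. We write $U_v(p)$ for her utility and $r_v(p)\in[0,1]$ for her payment.

A finite menu of tariffs $(a_j,\beta_j)\in[0,1]^2$ induces the schedule $p(k)=\min_j(a_j+\beta_jk)$ for $k\ge1$. Let $\mathcal P_\ell$ be the set of schedules induced by at most $\ell$ tariffs.

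**Online Setting.** A randomized learner chooses $p_t\in\mathcal P_\ell$ after seeing $v_1,\dots,v_{t-1}$. We define
$$R_T(K,\ell)=\inf_{\text{learner}}\ \sup_{v_1,\dots,v_T}\ \mathbb E\Big[\sup_{p\in\mathcal P_\ell}\sum_t r_{v_t}(p)-\sum_t r_{v_t}(p_t)\Big].$$

**Smoothed Revenue.** For $0<\theta\le1/2$, put
$$g^\theta_v(p)=\frac{U_v((1-\theta)p)-U_v(p)}{\theta},\qquad d(p,q)=\max_k\big|\min\{p(k),2\}-\min\{q(k),2\}\big|.$$

**Lemma 2.** *(i) $r_v(p)\le g_v^\theta(p)\le r_v((1-\theta)p)+2\theta\le2$.*

*(ii) $g_v^\theta(p)$ is nondecreasing in $\theta$.*

*(iii) $|g_v^\theta(p)-g_v^\theta(q)|\le2d(p,q)/\theta$.*

*Proof.* Let $k$ and $k'$ be the choices under $p$ and $(1-\theta)p$. Evaluating each choice under the other schedule gives $p(k)\le g_v^\theta(p)\le p(k')=r_v((1-\theta)p)/(1-\theta)$, which implies (i). Part (ii) holds because $U_v((1-\theta)p)$ is convex in $\theta$. For (iii), capping $p$ at 2 does not change $U_v(\lambda p)$ when $\lambda\ge1/2$, and $U_v$ is 1-Lipschitz in the maximum norm. ∎

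The next four lemmas are standard in nature. They are proved in Appendix A.

**Tools for Upper Bounds.** Let $\mathcal P$ be a class of schedules closed under multiplication by numbers in $(0,1]$, such as $\mathcal P_\ell$. Let $v_1,\dots,v_T$ be a random sequence with finite support and arbitrary dependence. For a function $f$ of a valuation, write $\mathbb E_tf=\mathbb E[f(v_t)\mid v_1,\dots,v_{t-1}]$. Let $\mathrm{OPT}_t=\sup_{p\in\mathcal P}\mathbb E_t\,r(p)$.

**Lemma 3.** *If $\mathbb E\sup_{p\in\mathcal P}\sum_t(r_{v_t}(p)-\mathrm{OPT}_t)\le B$ for every such sequence, then the minimax regret for $\mathcal P$ is at most $B+2$.*

A *test* $h=(h_1,\dots,h_T)$ is a sequence of functions of a valuation, where $h_t$ is determined by $v_1,\dots,v_{t-1}$. A fixed function is also a test. Put $\operatorname{dev}(h)=\sum_t(h_t(v_t)-\mathbb E_th_t)$.

**Lemma 4.** *Consider countably many tests with rates $\lambda_h>0$ and costs $c_h$, such that $\lambda_h|h_t|\le1$ and $\sum_h2^{-c_h}\le1$. There is a random variable $Z\ge0$ with $\mathbb EZ\le1$ such that, for all $h$ simultaneously,*
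$$\operatorname{dev}(h)\le\lambda_h\sum_t\mathbb E_th_t^2+\frac{c_h+Z}{\lambda_h}.$$

**Tools for Lower Bounds.** Let $w_1,w_2,\dots$ be independent draws from the equal-revenue distribution on $[1/4,1]$, given by $\Pr[w\ge z]=1/(4z)$. Our hard buyers have $v_t=w_t\phi_t$. Here $\phi_t$ is a valuation determined by earlier draws and independent coins, and we call $\phi_t(k)$ the *quality* of $k$ units. These sequences do not depend on the learner's actions. A lower bound on their expected regret is therefore a lower bound on $R_T$.

**Lemma 5.** *For every valuation $\phi$ and every schedule $p$, $\mathbb E\,r_{w\phi}(p)\le1/4$.*

**Lemma 6.** *For $t$ in a finite set of rounds, let $G_t,G_t'$ be disjoint intervals of equal probability. Put $\xi_t=\mathbf 1[w_t\in G_t]-\mathbf 1[w_t\in G_t']$ and $\mathcal T=\{t:\xi_t\ne0\}$. Given $\mathcal T$ and $(w_t)_{t\notin\mathcal T}$, the nonzero $\xi_t$ are independent fair signs. If $m=\mathbb E|\mathcal T|\ge1/4$ and $c_t\ge c>0$ are constants, then $\mathbb E|\sum_tc_t\xi_t|\ge c\sqrt{m/10}$.*

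## 3 Menus of Two-Part Tariffs

### 3.1 Encoding Procedure

We describe each schedule at every precision $2^{-s}$. A description may be long at some precisions, but a weighted sum of the lengths is always small. For $\ell\ge2$, set
$$S=\min\{\lceil\log\ell\rceil,\,2\lceil L\rceil\}=\Theta(\Lambda),\qquad \omega_s=2^{\max\{s-S,0\}/4}.$$

**Proposition 7.** *For every $s\ge0$, there is a prefix-free binary code assigning a word $A_s(p)$ to each $p\in\mathcal P_\ell$, such that $A_s(p)=A_s(q)$ implies $d(p,q)\le2^{-s}$. Moreover, every $p$ satisfies*
$$\sum_{s\ge0}2^{-s}\omega_s|A_s(p)|=O(L).$$

*Proof.* Fix a menu inducing $p$, let $n=2^{\lceil L\rceil}\ge\log K$, and define
$$P(x)=\min\{2,\ \min_j(a_j+\beta_j2^x)\},\qquad x\in[0,n].$$
This function is nondecreasing. It is 2-Lipschitz, because below the cap its slope is $\beta_j2^x\ln2\le P(x)$ for the cheapest tariff $j$. It suffices to describe $P$.

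*Coarse levels $s\le S$.* Let $\delta(I)$ be the increase of $P$ across a dyadic subinterval $I$ of $[0,n]$. Call $I$ *$s$-heavy* if $\delta(I)>2^{-s-1}$, and let $m_s$ count these intervals. Repeatedly halving heavy intervals partitions $[0,n]$ into $m_s+1$ intervals that are not heavy. We record this binary tree in preorder, using $2m_s+1$ bits.

Next, round $P$ at each left endpoint down to a multiple of $2^{-s-1}$, and record the successive increments in unary. This takes at most $m_s+1+2^{s+2}$ bits. The resulting word confines every $P(x)$ to an interval of length $2^{-s}$.

By the Lipschitz bound, an interval that is heavy at some level $s\le S$ has depth less than $\lceil L\rceil+S+2$. At each depth, the increases sum to at most 2. Summing over intervals of these depths gives
$$\sum_{s\le S}2^{-s}m_s\le\sum_I\ \sum_{s:\,2^{-s}<2\delta(I)}2^{-s}\le4\sum_I\delta(I)\le8(\lceil L\rceil+S+2).$$
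Since $S=O(L)$, the coarse levels contribute $O(L)$.

*Fine levels $s>S$, when $S=\lceil\log\ell\rceil$.* Pad the menu to length $\ell$ by repetition, and describe each tariff separately. Record $\lfloor2^{s+1}a\rfloor$. Record "small" if $\beta\le2^{-s-1}/K$, and otherwise record $\lfloor2^{s+2}\log\beta\rfloor$.

The capped price $\min\{2,a+\beta k\}$ is 1-Lipschitz in $a$ and 2-Lipschitz in $\log\beta$. Hence equal records give distance at most $2^{-s}$. A fixed-length word of $O(\ell(L+s))$ bits suffices. These levels contribute $O(\sum_{i\ge1}2^{-3i/4}(L+S+i))=O(L)$.

*Fine levels $s>S$, when $S=2\lceil L\rceil$.* For each $i=0,\dots,n-1$, the function $z\mapsto P(i+\log z)$ on $[1,2]$ is concave, 2-Lipschitz and $[0,2]$-valued. By Bronshtein (1976), the class of such functions has a uniform $\varepsilon$-cover of size $2^{O(\varepsilon^{-1/2})}$. So $O(n2^{s/2})=O(2^{(S+s)/2})$ bits suffice. These levels contribute $O(\sum_{i\ge1}2^{-i/4})=O(1)$. ∎

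### 3.2 Online Learning with Menus of Any Length

**Theorem 8.** *For all $T\ge1$ and $2\le\ell\le\infty$, $R_T(K,\ell)=O(\sqrt{TL\Lambda})$.*

**Proof idea of Theorem 8.** At level $s$, we replace the smoothed revenue of $p$ by the largest smoothed revenue among schedules with the same codeword. Lemma 9 bounds the overestimates at all levels together by the gains from discounting $p$. In expectation, a discount of $\theta$ gains at most $O(\theta)$ plus the amount by which $p$ is suboptimal. The latter amount is already subtracted in the regret.

Fix $\eta=2^{-J}$ with $J\ge1$, and a schedule $p$. Define the following functions of the valuation:
$$f_s=\sup_{q\in\mathcal P_\ell:\,A_s(q)=A_s(p)}g^\eta(q),\qquad Y_s=f_s-g^\eta(p),\qquad\psi_j=g^{2^{-j}}(p)-g^\eta(p)\quad(1\le j\le J).$$
By Lemma 2, $0\le\psi_j\le2$ and $\psi_J=0$. Every $q$ in the supremum satisfies $g^\eta(q)\le g^{2^{-j}}(q)\le g^{2^{-j}}(p)+2^{j+1-s}$. Therefore
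$$0\le Y_s\le\psi_j+2^{j+1-s}\qquad(1\le j\le J).\tag{1}$$

**Lemma 9.** *For every valuation,*
$$\sum_{s\ge0}\frac{2^sY_s^2}{\omega_s}\le72+72\sum_{j=1}^{J-1}\frac{2^j\psi_j}{\omega_j}.$$

*Proof.* Assign each $s$ to the smallest $j$ with $\psi_j\le2^{j-s}$. Such a $j$ exists because $\psi_J=0$. By (1), $2^sY_s^2\le9\cdot4^j2^{-s}$. The levels assigned to $j=1$ contribute at most 72.

A level assigned to $j\ge2$ satisfies $2^{-s}<2^{1-j}\psi_{j-1}$. Since $\psi_{j-1}\le2$, this forces $s\ge j-1$, and so $\omega_s\ge\omega_{j-1}$. The numbers $2^{-s}$ for these levels sum to at most $2^{2-j}\psi_{j-1}$. Their contribution is thus at most $72\cdot2^{j-1}\psi_{j-1}/\omega_{j-1}$. ∎

*Proof of Theorem 8.* We verify the condition of Lemma 3. Use the tests $h^0=f_0$ and $h^s=f_s-f_{s-1}$ for $s\ge1$. The test $h^s$ is determined by $s$ and the words $A_{s-1}(p),A_s(p)$, where $A_{-1}$ is empty. Give it cost and rate
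$$c_s=s+1+|A_{s-1}(p)|+|A_s(p)|,\qquad\lambda_s=\frac{\eta2^s}{216\,\omega_s}.$$
Kraft's inequality gives the cost condition of Lemma 4 for the family of all such tests. The rate condition holds because $|h^0|\le2$ and, by (1) with $j=J$, $|h^s|\le2^{2-s}/\eta$ for $s\ge1$.

Since $f_s\to g^\eta(p)$ uniformly, Lemma 4 and Proposition 7 give, for all $p$,
$$\operatorname{dev}(g^\eta(p))\le\sum_t\mathbb E_t\sum_s\lambda_s(h^s)^2+O\Big(\frac{L+Z}{\eta}\Big).\tag{2}$$
For $s\ge1$ we have $(h^s)^2\le Y_s^2+Y_{s-1}^2$. So by Lemma 9,
$$\sum_s\lambda_s(h^s)^2\le\frac{\eta}{216}\Big(4+3\sum_s\frac{2^sY_s^2}{\omega_s}\Big)\le2\eta+\eta\sum_{j=1}^{J-1}\frac{2^j\psi_j}{\omega_j}.$$

Let $\Delta_t=\mathrm{OPT}_t+2\eta-\mathbb E_tg^\eta(p)$. Lemma 2(i) gives $\mathbb E_tg^\theta(p)\le\mathrm{OPT}_t+2\theta$ for every $\theta$. Hence $\Delta_t\ge0$ and $\mathbb E_t\psi_j\le2^{1-j}+\Delta_t$. Since $\sum_{j\ge1}1/\omega_j\le S+6$ and $\eta\sum_{j=1}^{J-1}2^j\le1$,
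$$\mathbb E_t\sum_s\lambda_s(h^s)^2\le\Delta_t+O(\eta S).$$
Combining this with (2) and $r\le g^\eta$ yields
$$\sum_t(r_{v_t}(p)-\mathrm{OPT}_t)\le\operatorname{dev}(g^\eta(p))+\sum_t(2\eta-\Delta_t)\le O\Big(\eta ST+\frac{L+Z}{\eta}\Big).$$
The right side does not depend on $p$. If $\sqrt{L/(ST)}\le1/2$, choose $\eta$ within a factor of two of this number and take expectations. Otherwise the trivial bound $T$ suffices. ∎

### 3.3 Online Learning with a Single Tariff

**Theorem 10.** *$R_T(K,1)=O(\sqrt T)$, uniformly in $K$.*

No discretization of size independent of $K$ is available here.

**Example 1.** One buyer has value $1/2$ for at least $k$ units, and another has value 1 for at least $2k$ units. Both value smaller quantities at zero. The tariff $(0,1/(2k))$ earns $3/2$ from the pair. A tariff earning at least $7/5$ must sell to both, so $a+\beta k\le1/2$ and $2a+3\beta k\ge7/5$. This forces $\beta k\in[2/5,1/2]$. These ranges of $\beta$ are disjoint for $k=1,2,4,\dots$ Hence a set of tariffs that always loses at most $1/20$ per buyer has at least $\lfloor\log K\rfloor$ members.

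Let $k_v(\beta)$ be the largest maximizer of $v(k)-\beta k$. For $j\ge0$, call $[2^{-j-1},2^{-j}]$ *block $j$*, and put $y_j(v)=2^{-j}k_v(2^{-j-1})$.

**Lemma 11.** *We have $y_j\le2$ and $\sum_jy_j\le4$. If $a'\le a$, and $\beta'\le\beta$ both lie in block $j$, then*
$$r_v(a,\beta)\le r_v(a',\beta')+(a-a')+(1-\beta'/\beta),\tag{3}$$
$$r_v(a,\beta)\le r_v(a',0)+(a-a')+y_j(v).\tag{4}$$
*For $\beta=0$, inequality (4) holds without its last term.*

*Proof.* The function $k_v$ is nonincreasing, and $\beta k_v(\beta)\le1$. In particular $y_j\le2$. Let $W(\beta)=\max_k(v(k)-\beta k)\in[0,1]$. Then $W(\beta/2)-W(\beta)\ge\beta k_v(\beta)/2$. Taking $\beta=2^{-j-1}$ and telescoping gives $\sum_jy_j\le4$.

Under $(a,\beta)$, the buyer takes either $k_v(\beta)$ units or nothing. Lowering the fees cannot decrease her quantity. Now (3) follows from $\beta k_v(\beta)\le1$, and (4) follows from $\beta k_v(\beta)\le y_j(v)$. ∎

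*Proof of Theorem 10.* We again use Lemma 3. Let $I=\lfloor\frac12\log T\rfloor$, and let $\varepsilon_i=2^{-i}$ for $0\le i\le I$. Call block $j$ *$i$-awake* in round $t$ if
$$\sum_{t'<t}\big(y_j(v_{t'})+\mathbb E_{t'}y_j\big)>\varepsilon_iT.$$
At most $8/\varepsilon_i$ blocks ever become $i$-awake. Rank them by waking time, breaking ties by index. Over the rounds in which block $j$ is not $i$-awake, the sum of $y_j(v_t)+\mathbb E_ty_j$ is at most $\varepsilon_iT+4\le5\varepsilon_iT$.

Fix a realized sequence and a tariff $(a,\beta)$ with $\beta$ in block $j$. For $\beta=0$, use a dummy block with $y_j=0$. Round $a$ down to a multiple $a_i$ of $\varepsilon_i$, and $\beta$ down to a multiple $\beta_i$ of $\varepsilon_i2^{-j-1}$. The *level-$i$ strategy* posts $(a_i,0)$ until block $j$ is $i$-awake, and $(a_i,\beta_i)$ from then on.

This strategy is specified by $a_i$, by $2^{j+1}\beta_i$, and by the rank of the block (or "never"). The index $j$ is not needed. There are $2^{O(i+1)}$ specifications, and each defines, on every sequence, a strategy that uses only past valuations. Let $f_t^i$ be the revenue function of the level-$i$ strategy in round $t$.

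A block that is $i$-awake is also $I$-awake. Lemma 11 therefore gives
$$f^I_t-f^i_t\le2\varepsilon_i+y_j\mathbf 1[\text{block $j$ is not $i$-awake in round $t$}].$$
The same bound with $i=I$ holds for $r(a,\beta)-f_t^I$. Summing over rounds,
$$\sum_t\mathbb E_t(f_t^I-f_t^i)_+\le7\varepsilon_iT,\qquad\sum_tr_{v_t}(a,\beta)\le\sum_tf^I_t(v_t)+14\sqrt T.\tag{5}$$
Let $\Delta=\sum_t(\mathrm{OPT}_t-\mathbb E_tf_t^I)\ge0$. Since $\mathbb E_tf_t^i\le\mathrm{OPT}_t$, the first bound in (5) implies $\sum_t\mathbb E_t|f^i_t-f^I_t|\le\Delta+14\varepsilon_iT$.

The tests $h^0=f^0$ and $h^i=f^i-f^{i-1}$ are bounded by 1 in absolute value, so $\sum_t\mathbb E_t(h^i_t)^2\le2\Delta+42\varepsilon_iT$. Apply Lemma 4 to the tests from all specifications, with costs $O(i+1)$ and rates $\lambda_i=2^{i/2}/(8\sqrt T)$. These rates sum to at most $1/2$, and so
$$\operatorname{dev}(f^I)\le\Delta+O\Big(\sqrt T\sum_i2^{-i/2}(i+1+Z)\Big)=\Delta+O((1+Z)\sqrt T).$$
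Finally, $\sum_t(f^I_t(v_t)-\mathrm{OPT}_t)=\operatorname{dev}(f^I)-\Delta$. The second bound in (5) completes the proof. ∎

### 3.4 Lower Bounds

#### 3.4.1 Two Tariffs

**Theorem 12.** *For every $\ell\ge1$, $R_T(K,\ell)=\Omega(\sqrt T)$. For every $\ell\ge2$, $R_T(K,\ell)=\Omega(\min\{T,\sqrt{TL}\})$.*

*Proof.* First suppose $\ell\ge2$ and $L\ge2$. Use $B=\min\{T,\lfloor L\rfloor-1\}$ phases of $\tau=\lfloor T/B\rfloor$ rounds each. Any remaining buyers have zero valuations.

Let $G_t=[2/5,1/2)$ and $G_t'=[1/4,2/7)$, each of probability $1/8$. Set $\sigma_i=1$ if the sum of the $\xi_t$ over phase $i$ is positive, and $\sigma_i=0$ if it is negative. Break a tie with a fair coin. In phase $i$, use
$$\phi(k)=\mathbf 1[k\ge4^{j_i}],\qquad j_i=2^{B-i}+\sum_{i'<i}\sigma_{i'}2^{B-i'}.$$
Here $4^{j_i}\le K$, and $j_i$ depends only on earlier phases. By Lemma 5, the learner earns at most $B\tau/4$ in expectation.

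Let $j^*=\sum_i\sigma_i2^{B-i}$, and consider the menu $\{(1/3,4^{-j^*}/15),\ (1/2,0)\}$. If $\sigma_i=0$, then $j_i>j^*$, and $4^{j_i}$ units cost $1/2$. If $\sigma_i=1$, they cost
$$q_i=\tfrac13+\tfrac1{15}\,4^{-\sum_{i'>i}\sigma_{i'}2^{B-i'}}\in(\tfrac13,\tfrac25].$$
The random variable $q_i$ defined by this formula is independent of phase $i$.

Let $X_1=\sum_tq_i\mathbf 1[w_t\ge q_i]$ and $X_0=\sum_t\frac12\mathbf 1[w_t\ge\frac12]$, with sums over phase $i$. Both have mean $\tau/4$. The menu's revenue in the phase is $\frac12(X_0+X_1)+(\sigma_i-\frac12)(X_1-X_0)$.

Condition on $q_i$ and on the information in Lemma 6. Then $\sigma_i$ is fair, and $X_1-X_0$ is a constant plus $\frac{q_i}{2}\sum_t\xi_t$. The expected revenue is therefore at least
$$\frac\tau4+\frac1{12}\mathbb E\Big|\sum_t\xi_t\Big|=\frac\tau4+\Omega(\sqrt\tau).$$
Summing over phases gives regret $\Omega(\sqrt{BT})$.

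For the bound $\Omega(\sqrt T)$, use one phase with $\phi(k)=\mathbf 1[k\ge1]$. Compare with the flat fee $2/5$ if $\sigma_1=1$, and with the flat fee $1/2$ otherwise. This also covers $L<2$. ∎

#### 3.4.2 Long Menus

**Theorem 13.** *Let $b\ge40$ and $D\ge1$ be integers, and let $N=(2b)^D$. If $\ell\ge N+1$, $T\ge10N^2$ and $L\ge4bD$, then $R_T(K,\ell)=\Omega(D\sqrt{bT})$.*

**Proof idea of Theorem 13.** We arrange the rounds in a tree of depth $D$ and attach bits to its nodes. The bits on a buyer's path determine the quality she receives. Choosing the bits in hindsight gains $\Omega(\sqrt{bT})$ at each depth, with the same rounds reused at every depth.

The difficulty is to realize these bits with one menu, since a buyer's valuation must be fixed before the bits on her path are known. We give her one candidate quantity for each possible setting of those bits. The candidates are ordered so that she prefers the correct one under the final menu.

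**The tree.** Divide the first $T'=N\lfloor T/N\rfloor\ge T/2$ rounds into $N$ equal periods. Any remaining buyers have zero valuations. The periods, in time order, are the leaves of a complete $2b$-ary tree of depth $D$, so each node represents an interval of rounds.

A node is *active* if it is among the first $b$ children of its parent. Active nodes may carry bit 0 or 1. All other nodes carry bit 0. Put
$$\rho_d=\frac{(2b)^{-d}}{100},\qquad\alpha_d=\frac{b\rho_d}4,\qquad q_i=\frac14+(i-1)\rho_D\quad(1\le i\le N).$$
Note that $\sum_{d'>d}\alpha_{d'}<\alpha_d/2$. For allowed bits $e=(e_1,\dots,e_D)$ along a path, let $x(e)=\frac12+\sum_de_d\alpha_d$. The *base* of the depth-$d$ node on this path is $\frac12+\sum_{d'<d}e_{d'}\alpha_{d'}$. We always have $q_i\in[0.25,0.26]$ and $x(e)\in[0.5,0.5025]$.

For $q$ and $x$ in these ranges, suppose a buyer with multiplier $w$ chooses among nothing, quality $x$ at price $q$, and quality 1 at price $5/8$. She pays
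$$F(w;q,x)=q\,\mathbf 1\Big[w\ge\frac qx\Big]+\Big(\frac58-q\Big)\mathbf 1\Big[w\ge\frac{5/8-q}{1-x}\Big].$$
The first threshold lies in $[0.49,0.52]$, and the second in $[0.73,0.76]$. Hence $\mathbb EF=x/4+(1-x)/4=1/4$.

**The bits.** For a node $u$ at depth $d\ge1$, a possible base $y$ and an allowed bit $c$, define recursively
$$X_c(u,y)=\begin{cases}\sum_{t\in u}F(w_t;q_i,y+c\alpha_D)&\text{if $u$ is leaf $i$,}\\[2pt]\sum_{u'\text{ child of }u}V(u',y+c\alpha_d)&\text{otherwise,}\end{cases}\qquad V(u,y)=\max_cX_c(u,y).$$
Let $\sigma(u,y)$ be the smallest maximizing bit. It depends only on the draws during $u$.

The *true bits* are obtained by applying $\sigma$ from the top down, starting with base $1/2$. Let $e^i$ be the true bits on the path to leaf $i$.

**Lemma 14.** $\ \mathbb E\sum_i\sum_{t\in\text{period }i}F(w_t;q_i,x(e^i))\ge T'/4+\Omega(D\sqrt{bT})$.

*Proof.* Fix an active node $u$ at depth $d$ and a possible base $y$. For a round $t$ of $u$ lying in period $i(t)$, let
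$$G_t=\Big[\frac{q_{i(t)}}{y+\alpha_d},\ \frac{q_{i(t)}}{y+\alpha_d/2}\Big).$$
This interval has probability $\alpha_d/(8q_{i(t)})\in[\alpha_d/4,\alpha_d/2]$. Choose an interval $G_t'\subset[1/4,1/3]$ of the same probability.

Regardless of the bits below $u$, a draw in $G_t$ pays $q_{i(t)}$ if $u$ has bit 1, and pays zero if $u$ has bit 0. A draw in $G_t'$ always pays zero. Under the conditioning of Lemma 6, $X_1-X_0$ is therefore a constant plus $\frac12\sum_tq_{i(t)}\xi_t$. Also,
$$\mathbb E|\mathcal T|\ge T'(2b)^{-d}\,\frac{\alpha_d}2=\frac{bT'(2b)^{-2d}}{800}\ge\frac14.$$
Adding a constant to a symmetric random variable cannot decrease its mean absolute value. So Lemma 6 gives
$$\mathbb EV(u,y)-\tfrac12(\mathbb EX_0+\mathbb EX_1)=\tfrac12\mathbb E|X_1-X_0|\ge\gamma_d:=\frac{(2b)^{-d}}{16}\sqrt{\frac{bT'}{8000}}.$$

This holds for every fixed base. By induction from the leaves, $\mathbb EV(u,y)$ is at least a quarter of the number of rounds in $u$, plus $\gamma_{d'}$ for each active node of depth $d'$ in its subtree. There are $(2b)^d/2$ active nodes at depth $d$. Summing $V(u,1/2)$ over the children of the root proves the lemma. ∎

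**The buyers.** A *label* is a nonempty binary string of length at most $2b$. Order labels as in a dictionary, with a prefix before its extensions. An *address* is a sequence of $D$ labels, and addresses are ordered lexicographically.

There are $n<2^{(2b+1)D}$ addresses. Let $Q=1/\rho_D=100N$, and assign the quantity $Q^j$ to the $j$-th address. Since $\log Q\le2^{bD}$ and $L\ge4bD$, we have $Q^{n+1}\le K$.

Consider period $i$, with path $u_1,\dots,u_D$. Take any allowed bit vector $e$, and let $y_1,\dots,y_D$ be the bases it determines. Form the address whose $d$-th label lists $\sigma(u',y_d)$ for the earlier siblings $u'$ of $u_d$, in order, followed by $e_d$. Let $k_i(e)$ be the quantity of this address.

Buyers in period $i$ have the quality function
$$\phi_i(k)=\max\{x(e):k_i(e)\le k\}\quad(k<K),\qquad\phi_i(K)=1,$$
where an empty maximum is zero. Only earlier siblings were consulted, so $\phi_i$ depends only on draws before period $i$.

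**The menu.** Let $k_j=k_j(e^j)$. The menu consists of the flat fee $(5/8,0)$ and, for $j=1,\dots,N$, tariff $j$ equal to $(q_j-\rho_D,\ \rho_D/k_j)$. Tariff $j$ charges exactly $q_j$ for $k_j$ units.

**Lemma 15.** *Under this menu, buyer $t$ in period $i$ pays $F(w_t;q_i,x(e^i))$.*

*Proof.* We first record a property of the ordering.

$(*)$ If $e$ agrees with $e^i$ at all depths less than $d$, and period $j$ precedes $u_d$, then $k_j<k_i(e)$.

Indeed, the two addresses agree until the depth at which the paths to $j$ and $i$ separate. At that depth, the label for $j$ is a proper prefix of the other label. In particular, $k_1<\dots<k_N$.

Under the flat fee, the best purchase is $K$ units. Under tariff $j$, any $k\ge Qk_j$, including $K$, costs more than 1. All candidate quantities are powers of $Q$. Hence any purchase with nonnegative utility under tariff $j$ has quality $x(e)$ for some $e$ with $k_i(e)\le k_j$, and costs more than $q_j-\rho_D$. We compare such a purchase with quality $x(e^i)$ at price $q_i$. When $e\ne e^i$, let $d$ be the first depth at which they differ.

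*Case 1: $e=e^i$.* Then $j\ge i$. If $j>i$, the price exceeds $q_j-\rho_D\ge q_i$. If $j=i$, the buyer takes at least $k_i$ units and pays at least $q_i$.

*Case 2: $e_d=0$ and $e^i_d=1$.* By $(*)$, period $j$ does not precede $u_d$. So $q_j-\rho_D\ge q_i-\rho_d$, and the buyer saves less than $\rho_d$. Her quality falls by at least $\alpha_d/2$. Since $w_t\ge1/4$, her value falls by at least $\alpha_d/8=b\rho_d/32>\rho_d$. This purchase is strictly worse.

*Case 3: $e_d=1$ and $e^i_d=0$.* Consider a period under $u_d$ or under a later sibling of $u_d$. Its address agrees with that of $k_i(e)$ up to the position of $u_d$ in the $d$-th label, where it has 0 in place of 1. Its quantity is therefore smaller than $k_i(e)$. Together with $(*)$, this shows that period $j$ comes after the whole parent of $u_d$.

Since $u_d$ is active, at least $b$ entire siblings lie between periods $i$ and $j$. Thus $q_j-\rho_D\ge q_i+b\rho_d$. The buyer pays more than $b\rho_d$ extra and gains value at most $2\alpha_d=b\rho_d/2$. This purchase is also strictly worse.

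Case 3 further shows that every candidate of higher quality has $k_i(e)>k_i$. So $k_i$ units have quality exactly $x(e^i)$, and they are available at price $q_i$. The buyer thus chooses among the three options that define $F$. ∎

*Proof of Theorem 13.* By Lemma 5, the learner earns at most $T'/4$ in expectation. By Lemmas 14 and 15, the menu above has $N+1$ tariffs and earns $T'/4+\Omega(D\sqrt{bT})$ in expectation. ∎

**Remark.** Both lower bounds hold even if the learner may post arbitrary schedules, since Lemma 5 allows this. They also hold for concave valuations. To see this, let $\hat v$ be the least concave majorant of $v$, and let $p\in\mathcal P_\ell$. As $p$ is concave, $\hat v-p$ is convex between consecutive points where $\hat v=v$. Its largest maximizer is therefore such a point, and $r_{\hat v}(p)=r_v(p)$.

### 3.5 Proof of Theorem 1

Parts (a) and (b) follow from Theorems 8, 10 and 12 and the trivial bound $T$. Part (c) is the case $\Lambda=L$ of part (d). The upper bound in (d) is Theorem 8.

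For the lower bound in (d), put
$$\zeta=L/\Lambda,\qquad b=\lceil40\zeta\log(2\zeta)\rceil,\qquad D=\Big\lfloor\frac{\Lambda}{200\log(2\zeta)}\Big\rfloor.$$
If $D=0$, Theorem 12 suffices. Otherwise $\Lambda\ge200$ and $4bD\le L$. Since $\log(2b)\le8\log(2\zeta)$, we have $N\le2^{\Lambda/25}$, and so $10N^2\le2^\Lambda\le\min\{\ell,T\}$. Theorem 13 now gives regret $\Omega(D\sqrt{bT})=\Omega(\sqrt{TL\Lambda/\log(2\zeta)})$. ∎

## 4 General Price Schedules

Menus of tariffs induce concave schedules. Dropping concavity replaces $\log\log K$ by $\log K$.

**Theorem 16.** *For $T\ge K\ge4$, the minimax regret for the class of all nondecreasing schedules with prices in $[0,2]$ is $\Theta(\sqrt T\log K)$.*

*Proof.* In this proof, put $L=\log K$ and $S=\lceil L\rceil$.

For the upper bound, let $P$ interpolate $p$ linearly, and extend it as a constant up to $2^S$. This function is nondecreasing, 2-Lipschitz and $[0,2]$-valued, so the coarse code of Proposition 7 applies. At a level $s>S$, round each of the $K$ prices separately, using $O(Ks)$ bits. These levels contribute $O(L)$. Thus the conclusion of Proposition 7 holds, and the proof of Theorem 8 gives $O(\sqrt{TLS})$.

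For the lower bound, take $b=40$ and $D=\lfloor L/200\rfloor$. If $D=0$, use the one-phase construction of Theorem 12. Otherwise $n+1\le K$ and $10N^2\le T$. Use the construction of Theorem 13, but assign quantity $j$ to the $j$-th address.

With $k_0=0$, compare with the schedule that charges $q_j$ on $(k_{j-1},k_j]$ and $5/8$ above $k_N$. Above $k_N$, the best purchase is $K$ units. A purchase of positive quality at price $q_j$ has quality $x(e)$ with $k_i(e)\le k_j$. So the three cases of Lemma 15 apply, and Lemma 14 gives regret $\Omega(D\sqrt T)$. ∎

## 5 Discussion

The second tariff changes the learning problem qualitatively. With one tariff, the regret is $O(\sqrt T)$ however finely the good is metered. With two, it is linear for every horizon up to $\log\log K$. All further tariffs together cost only one more factor of $\sqrt{\log\log K}$, and this factor is unavoidable when $T\ge\log K$.

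**Discretization versus Chaining.** The usual guarantee for weighted majority charges for the size of a fixed set of menus. By Example 1, this size grows with $K$ even for one tariff. Theorem 10 avoids that charge by indexing the menus according to the data.

**Computational Efficiency.** Our upper bounds are information-theoretic. The learner is an optimal strategy in a finite zero-sum game, and we make no claim that it can be computed efficiently.

**Open Directions.** For intermediate lengths, the bounds in Theorem 1(d) differ by a factor $\sqrt{\log(2L/\Lambda)}$. We expect the lower bound to be the truth, but have not proved this. The exact rate for long menus when $T$ is far below $\log K$ also remains open.

## A Missing Proofs of Section 2

*Proof of Lemma 3.* Let $\theta=1/(4T)$. Capped schedules form a bounded subset of $\mathbb R^K$, so $\mathcal P$ contains a finite $\theta^2$-net for $d$. Multiply its members by $1-\theta$ to obtain a finite set $\mathcal X\subseteq\mathcal P$. If $q$ is a net point near $p$, Lemma 2 gives, for all $v$,
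$$r_v(p)\le g_v^\theta(p)\le g_v^\theta(q)+2\theta\le r_v((1-\theta)q)+1/T.$$

Only finitely many payoff vectors $(r_v(x))_{x\in\mathcal X}$ exist, because each schedule has at most $K+1$ possible payments. Choose one representative valuation for each vector. Consider the finite zero-sum game in which the adversary picks a sequence of representatives and the learner picks a map from histories to $\mathcal X$. The payoff is the regret against $\mathcal X$.

Against any mixed adversary, the learner can earn conditional expected revenue at least $\mathrm{OPT}_t-1/T$ in round $t$. By the minimax theorem, the value of the game is at most $B+1$. Enlarging the benchmark from $\mathcal X$ to $\mathcal P$ adds at most 1. ∎

*Proof of Lemma 4.* Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E_te^{\lambda_hh_t}\le\exp(\lambda_h\mathbb E_th_t+\lambda_h^2\mathbb E_th_t^2)$. Hence
$$M_h=\exp\Big(\lambda_h\operatorname{dev}(h)-\lambda_h^2\sum_t\mathbb E_th_t^2\Big)$$
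has mean at most 1. Put $Z=\ln(1+\sum_h2^{-c_h}M_h)$. Jensen's inequality gives $\mathbb EZ\le\ln2$, and $\ln M_h\le c_h+Z$ for every $h$. ∎

*Proof of Lemma 5.* This is the argument of Myerson (1981). As $w$ increases from 0 to 1, the buyer's choice changes at finitely many points $z_m$. At $z_m$ her quality rises by some $d_m\ge0$, and by indifference her payment rises by $z_md_m$. She pays zero at $w=0$, and $\sum_md_m\le1$. Her expected payment is thus at most $\sum_md_mz_m\Pr[w\ge z_m]\le1/4$. ∎

*Proof of Lemma 6.* The first claim follows from independence and the equal probabilities of $G_t$ and $G_t'$. Khintchine's inequality then gives $\mathbb E|\sum_tc_t\xi_t|\ge c\,\mathbb E\sqrt{|\mathcal T|/2}$. Since $\mathbb E|\mathcal T|^2\le m+m^2$, Hölder's inequality gives
$$\mathbb E\sqrt{|\mathcal T|}\ge\frac{m^{3/2}}{\sqrt{m+m^2}}\ge\sqrt{m/5}.\qquad∎$$
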